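# Uniform Krasovskii Passivity and Convergence to the Least Possible Output Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Current sharing among converters with current limits is an output consensus problem whose closed loop may have no equilibrium. We study distributed integral control of Krasovskii passive systems under constant disturbances, assuming neither bounded solutions nor a closed-loop equilibrium. We require a global, output strict dissipation inequality with a uniform decay rate $\gamma$, a storage function that is proper in the state, and a unique steady-state output for each input. If $1/\sqrt\gamma$ is integrable at zero, then from every initial state the output disagreement converges to its infimum over all states and inputs, and the closure of the output range is convex. For every other rate, the convergence statement fails for some system. If $\gamma$ is linear, the system is moreover shifted passive at every equilibrium once the same first-order filter is applied to its input and output. The results apply to a current-limited DC network with strongly increasing loads, which is not shifted passive.

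## 1 Introduction

Output consensus asks the outputs of a network system to approach a common value. When this value is set by unknown disturbances, as in current sharing, a standard solution is to let each node integrate its disagreement with its neighbors. Such loops are usually analyzed by shifted or incremental passivity [3, 4, 5], which compares the closed loop with a consensus solution whose existence is assumed. Recent results on integral control of incrementally passive systems also start from a feasible reference [6], and low-gain results start from a monotone steady-state map [7].

Kawano, Cucuzzella, Feng and Scherpen [1] proposed to use Krasovskii passivity [2] instead. This property, also called $\delta$-passivity [8], is passivity between the derivatives of the input and the output. It mentions no equilibrium, which [1] names as its advantage. However, the consensus theorem [1, Theorem 4.2] assumes a compact positively invariant set of the closed loop, and its proof shows that such a set contains an equilibrium. This leaves three questions. When are the solutions bounded? When is consensus reached? What does the controller do when consensus is impossible?

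The difficulty is that a Krasovskii storage function measures a velocity and gives no distance to any other solution. For nonexpansive dynamics, the last question is answered by the theorems of Pazy [9] and Baillon, Bruck and Reich [10], but these rest on such distances. The known implication from Krasovskii to shifted passivity replaces the output by one built from the storage function; see [2, Theorem 2.16] and its sampled-data version [11]. Related implications for the original output need additional structure [12].

### 1.1 Contribution

We consider systems that satisfy a global, output strict Krasovskii inequality with a uniform decay rate $\gamma$, have a storage function that is proper in the state, and have one steady-state output for each input (Definition 3.1). Compared with [1], we add these conditions and drop the invariant set and the rank condition on the input. The controller is that of [1], with arbitrary gains. Our results for this class are as follows.

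1. If $\int_0^1 ds/\sqrt{\gamma(s)}<\infty$, the disagreement converges along every solution to its infimum over all states and inputs (Theorem 4.2). Thus, no controller can beat this limit even momentarily, and whether consensus is reached can be read off the output map alone. The integrability condition is necessary for this to hold throughout the class (Theorem 4.4).

2. For every rate $\gamma$, if consensus is strictly feasible in steady state, all solutions are bounded and reach consensus at a constant value (Theorem 4.3).

3. If $\gamma(s)=\lambda s$, the system is shifted passive at every equilibrium from $u+\dot u/\lambda$ to $y+\dot y/\lambda$, with an explicit storage function and the same constants (Theorem 5.1). In this case, a solution is bounded exactly when there is an equilibrium compatible with its initial input (Theorem 5.2).

The main tool is an inequality that compares an arbitrary state with an arbitrary steady state (Theorem 3.4). Once it is available, we use ideas from monotone operator theory, which are credited where they occur.

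### 1.2 Organization

Section 2 presents a DC network that is Krasovskii passive but not shifted passive. Section 3 defines the class of systems and proves the comparison inequality, first for linear rates. Section 4 studies output consensus, and Section 5 derives shifted passivity. Section 6 concludes the paper.

*Notation:* The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$, and $|x|_P^2:=x^\top Px$. The vector of ones is $\mathbf 1$. The image of a matrix $F$ is $\operatorname{im}F$, and the convex hull and closure of a set $A$ are $\operatorname{conv}A$ and $\overline A$. For a function that is only continuous, a dot denotes the upper right Dini derivative along a solution.

## 2 Motivating Example

Consider the islanded DC network of [1, Section 2] with a current limiter at each node:
$$
\begin{aligned}
L_i\dot I_i&=R_i\big(\phi_i(u_i-V_i)-I_i\big),\qquad i=1,\dots,m,\\
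C\dot V&=I-I_L(V)+DI_t,\\
L_t\dot I_t&=-D^\top V-R_tI_t,\qquad\qquad y=I .
\end{aligned}\tag{1}
$$
Here, $I$, $V$ and $I_t$ are the generated currents, node voltages and line currents. The matrix $D$ is an incidence matrix, $L_i,R_i>0$, and $C,L_t,R_t\succ0$ are diagonal. The value $\phi_i(e)$ is the point of $[a_i,b_i]$ nearest to $e/R_i$, where $a_i<b_i$. When the limiter is inactive, the first equation is the usual $L_i\dot I_i=-R_iI_i-V_i+u_i$. The state space is the positively invariant set on which $I_i\in[a_i,b_i]$ for all $i$.

The unknown load currents $I_{L,i}(V_i)$ are of class $C^1$ with $I_{L,i}'\ge g>0$. This is the equivalent conductance condition of [1], imposed for all voltages. A constant power component is thus allowed only if it is modified at low voltage so that the condition holds.

The controller of [1] is
$$
\dot u=-M^\top\mathcal LMy,\tag{2}
$$
where $\mathcal L\succeq0$, $\ker\mathcal L=\operatorname{span}\{\mathbf 1\}$, and $M\in\mathbb R^{m\times m}$ is a weight. Its goal is weighted output consensus, that is, $My(t)-\alpha(t)\mathbf 1\to0$ for some scalar function $\alpha$. If the current ranges are incompatible, the closed loop has no equilibrium.

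The network is Krasovskii passive. With $e_i:=u_i-V_i$, define
$$
S_i:=\frac{R_i}{L_i}\Big(\max_{J\in[a_i,b_i]}\big(e_iJ-\tfrac{R_i}2J^2\big)-\big(e_iI_i-\tfrac{R_i}2I_i^2\big)\Big)\ge0 .
$$
Gap functions of this type are known from perturbed best response dynamics [13]. The maximum is attained at $\phi_i=\phi_i(e_i)$, and its derivative in $e_i$ is $\phi_i$. Using
$$
(e_i-R_iI_i)(\phi_i-I_i)=\tfrac{L_i}{R_i}S_i+\tfrac{R_i}2(\phi_i-I_i)^2,
$$
we obtain $\dot S_i=-\frac{R_i}{L_i}S_i-\frac{R_i}2\dot I_i^2+\dot e_i\dot I_i$. Hence, $S:=\sum_iS_i+(|\dot V|_C^2+|\dot I_t|_{L_t}^2)/2$ satisfies
$$
\dot S\le-\lambda S-\rho|\dot y|^2+\dot u^\top\dot y,\tag{3}
$$
where $\lambda:=\min_{i,j}\{R_i/L_i,\,2g/C_i,\,2R_{t,j}/L_{t,j}\}$ and $\rho:=\min_iR_i/2$.

**Remark 2.1.** The network (1) is not shifted passive on its state space at any equilibrium. Let $u^*$ and $I^*$ be the equilibrium input and current, and take $I_1(0)\ne I_1^*$. Since $\dot I_1$ is bounded independently of the input, $I_1-I_1^*$ keeps its sign and half its size on a fixed interval $[0,t_1]$. Apply $u_1=u_1^*-c(I_1(0)-I_1^*)$ and $u_i=u_i^*$ for $i>1$. Then $\int_0^{t_1}(u-u^*)^\top(I-I^*)\,dt\to-\infty$ as $c\to\infty$, which excludes a nonnegative storage function. In particular, (1) is not incrementally passive. ◁

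## 3 Uniform Krasovskii Passivity

### 3.1 Definition and Steady States

Consider
$$
\dot x=f(x,u),\qquad y=h(x,u),\tag{4}
$$
where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous and $h:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is of class $C^1$. Constant disturbances are included in $f$ and $h$. The state lies in a nonempty closed set $\mathcal X\subset\mathbb R^n$ that no solution leaves, for instance $\mathcal X=\mathbb R^n$. Inputs are of class $C^1$, and solutions need not be unique.

A *rate* is a continuous nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero and grows at most linearly at infinity. The growth bound is no restriction below, because a rate can always be decreased.

**Definition 3.1.** The system (4) is *uniformly Krasovskii passive with rate $\gamma$* if there exist $\rho>0$ and a continuous $S:\mathcal X\times\mathbb R^m\to[0,\infty)$ such that

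1) along every solution,
$$
\dot S\le-\gamma(S)+\sigma(\dot u,\dot y),\qquad \sigma(a,b):=a^\top b-\rho|b|^2;\tag{5}
$$

2) $S(x,u)=0$ implies $f(x,u)=0$, and $\{(x,u):S(x,u)\le c,\ |u|\le c\}$ is compact for each $c$.

It belongs to the class $\mathcal P_\gamma$ if, in addition,

3) equilibria with the same input have the same output. ◁

**Lemma 3.2.** *For a system in $\mathcal P_\gamma$, the following hold.*

*(a) Along every solution, $\dot S\le-\gamma(S)+|\dot u|^2/(4\rho)$.*

*(b) The equilibria are the zeros of $S$, and there is one for each $u$. We denote its output by $k(u)$.*

*(c) If $u_j\to u$ and $S(x_j,u_j)\to0$, then $h(x_j,u_j)\to k(u)$.*

**Proof.** Item (a) follows by maximizing $\sigma(\dot u,\cdot)$. For a constant input, a solution stays in a compact set and satisfies $\dot S\le-\gamma(S)$. Thus $S\to0$, and any limit point is an equilibrium. Conversely, (5) along a constant solution gives $S=0$. In (c), the sequence $(x_j,u_j)$ is bounded, and all its limit points are equilibria with input $u$. □

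**Remark 3.3.** Item 3) holds if $\mathcal X$ is connected, $f$ is locally Lipschitz, and the equilibria for each input are isolated. Each equilibrium is then asymptotically stable with Lyapunov function $S$. The basins are disjoint relatively open sets that cover $\mathcal X$, so there is only one. ◁

### 3.2 Main Idea for Linear Rates

We compare a point $(x_0,u_0)$ with the steady state of another input $u'$ by moving the input along the segment from $u_0$ to $u'$. This is a test signal for the proof, and the controller never applies it.

Let $y_0$ and $S_0$ be the output and storage at $(x_0,u_0)$, and set
$$
\Delta:=u'-u_0,\qquad w:=k(u')-y_0,\qquad p:=\Delta-2\rho w .
$$
Thus, $p$ is the gradient of $\sigma(\Delta,\cdot)$ at $w$. Apply $u=u_0+\theta(t)\Delta$ with $\theta(0)=0$ and $r:=\dot\theta>0$, and define
$$
q:=\theta\,\sigma(\Delta,w)+p^\top(y-y_0-\theta w).
$$
Since $\sigma$ is a quadratic form that is concave in its second argument,
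$$
\sigma(r\Delta,\dot y)\le r^2\sigma(\Delta,w)+rp^\top(\dot y-rw)=r\dot q .
$$
Therefore, (5) gives
$$
\dot S+\gamma(S)\le r\dot q,\qquad q(0)=0 .\tag{6}
$$
Note that $q\to\sigma(\Delta,w)$ whenever $\theta\to1$ and $y\to k(u')$.

Now let $\gamma(s)=\lambda s$, and let the input slow down at the rate at which the storage decays: $r=\lambda e^{-\lambda t}$. Then (6) reads $\frac d{dt}(e^{\lambda t}S)\le\lambda\dot q$, so $q\ge-S_0/\lambda$. By Lemma 3.2, $S\to0$ and $y\to k(u')$. Hence,
$$
\sigma(\Delta,w)\ge-S_0/\lambda .
$$
The right-hand side does not depend on $u'$. This is what will allow us to handle unbounded solutions.

### 3.3 General Rates

Consider the condition
$$
\int_0^1\frac{ds}{\sqrt{\gamma(s)}}<\infty .\tag{7}
$$
It holds if $\gamma(s)\ge cs^\kappa$ near zero with $c>0$ and $\kappa<2$. The same integral appears in Kurdyka–Łojasiewicz inequalities [14]. Under (7), define
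$$
\psi(s):=\frac14\Big(\int_0^s\frac{d\tau}{\sqrt{\gamma(\tau)}}\Big)^2 .
$$
This function is continuous, strictly increasing and unbounded, with $\psi(0)=0$. On $(0,\infty)$, it is of class $C^1$ and satisfies $(\psi')^2\gamma=\psi$. For $\gamma(s)=\lambda s$, we have $\psi(s)=s/\lambda$.

**Theorem 3.4.** *Let the system (4) be in $\mathcal P_\gamma$, where $\gamma$ satisfies (7). Then, for all $x\in\mathcal X$ and $u,u'\in\mathbb R^m$, with $y=h(x,u)$,*
$$
(u-u')^\top\big(y-k(u')\big)\ge\rho\,|y-k(u')|^2-\psi\big(S(x,u)\big).\tag{8}
$$

**Proof.** In the notation of Section 3.2, we show $\sigma(\Delta,w)\ge-\psi(S_0)$. For $\delta\in(0,1]$, set $G:=\psi(S+\delta)$ and generate $\theta$ by the feedback
$$
\dot\theta=r=\frac{1-\theta}{\psi'(S+\delta)},\qquad\theta(0)=0 .
$$
After a continuous nonnegative extension of $S$ outside $\mathcal X$, Peano's theorem gives a solution $(x,\theta)$. It satisfies $x\in\mathcal X$ and $0\le\theta<1$.

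By Lemma 3.2(a), $\dot G\le(1-\theta)\dot\theta\,|\Delta|^2/(4\rho)$, so
$$
G\le\psi(S_0+1)+|\Delta|^2/(8\rho).
$$
Hence, $S\le\bar S$ for some $\bar S$ independent of $\delta$, and $(x,u)$ stays in a compact set independent of $\delta$. The solution therefore exists for all $t\ge0$, and $q$ is bounded uniformly in $t$ and $\delta$. For fixed $\delta$, the factor $\psi'(S+\delta)$ is bounded, so $\theta\to1$.

Define
$$
\varepsilon_\delta:=\max_{0\le s\le\bar S}\psi(s+\delta)\Big(1-\frac{\gamma(s)}{\gamma(s+\delta)}\Big)>0 .
$$
For any $s_1>0$, the maximized expression is at most $\psi(s_1+\delta)$ on $[0,s_1]$, and it tends to zero uniformly on $[s_1,\bar S]$ as $\delta\to0$. Thus $\varepsilon_\delta\to0$.

From $(\psi')^2\gamma=\psi$, we have $\psi'(S+\delta)^2\gamma(S)\ge G-\varepsilon_\delta$. Dividing (6) by $r$ then yields
$$
\dot q\ge\frac{\dot G}{1-\theta}+\psi'(S+\delta)^2\gamma(S)\frac{\dot\theta}{(1-\theta)^2}\ge\frac d{dt}\,\frac{G-\varepsilon_\delta}{1-\theta}.
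$$
For small $\delta$, integrate up to the time $t_\delta$ at which $1-\theta=\sqrt{\varepsilon_\delta}$. This gives
$$
q(t_\delta)\ge\frac{G(t_\delta)}{\sqrt{\varepsilon_\delta}}-\sqrt{\varepsilon_\delta}-\psi(S_0+\delta).\tag{9}
$$
Let $\delta\to0$. Since $q$ is uniformly bounded, (9) forces $G(t_\delta)\to0$, and thus $S(t_\delta)\to0$. Also, $u(t_\delta)\to u'$. By Lemma 3.2(c), $y(t_\delta)\to k(u')$, so $q(t_\delta)\to\sigma(\Delta,w)$. Dropping the first term on the right of (9) completes the proof. □

The bound is attained. For $\dot x=u-x$, $y=x$ and $S=(u-x)^2/2$, the inequality (5) holds with $\gamma(s)=2(1-\rho)s$ for any $\rho\in(0,1)$, and (8) is an equality for a suitable $u'$.

Without (7), a weaker estimate remains.

**Lemma 3.5.** *Let the system (4) be in $\mathcal P_\gamma$ for any rate $\gamma$. For each $u'$ and $\varepsilon>0$, there exists $s>0$ such that $S(x,u)\le s$ implies*
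$$
\sigma\big(u-u',y-k(u')\big)\ge-2\varepsilon\big(|u-u'|+\rho|y-k(u')|\big).\tag{10}
$$
*In particular, $k$ is $1/\rho$-Lipschitz, and for all $u,u'$,*
$$
(u-u')^\top\big(k(u)-k(u')\big)\ge\rho|k(u)-k(u')|^2 .\tag{11}
$$

**Proof.** By Lemma 3.2(c), there is $s_1>0$ such that $S(x,u')\le s_1$ implies $|h(x,u')-k(u')|\le\varepsilon$. Set $v:=\sqrt{\rho\gamma(s_1)}$ and $s:=\min\{s_1,\varepsilon v\}$, and let $S_0\le s$.

If $\Delta=0$, then $|w|\le\varepsilon$, and (10) holds. Otherwise, take the constant $r=v/|\Delta|$. By Lemma 3.2(a), $S\le s_1$ until $\theta=1$. At that time, (6) gives $q\ge-S_0/r\ge-\varepsilon|\Delta|$, while $|q-\sigma(\Delta,w)|\le\varepsilon|p|$. This proves (10). At an equilibrium, (10) holds for every $\varepsilon$, which gives (11). □

## 4 Krasovskii Passivity Based Output Consensus

Write $\mathcal L=EE^\top$ and $F:=M^\top E$. The controller (2) becomes
$$
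u=u(0)-F\xi,\qquad\dot\xi=z:=F^\top y,\qquad\xi(0)=0 .\tag{12}
$$
We call $z$ the *disagreement*. Since $|z|^2=|My|_{\mathcal L}^2$, weighted output consensus means $z\to0$. The proofs below hold for any matrix $F$.

The first lemma uses the energy function of [1].

**Lemma 4.1.** *For a system in $\mathcal P_\gamma$, every maximal solution of (4), (12) is defined for all $t\ge0$. Moreover, $S\to0$, $\dot y$ is square integrable, and $|z|$ converges.*

**Proof.** Since $\dot u^\top\dot y=-z^\top\dot z$, the function $U:=S+|z|^2/2$ satisfies
$$
\dot U\le-\gamma(S)-\rho|\dot y|^2 .\tag{13}
$$
Thus, $S$, $z$ and $\dot u$ are bounded, and item 2) of Definition 3.1 excludes finite escape. Also, $\gamma(S)$ and $|\dot y|^2$ are integrable.

By Lemma 3.2(a), $\dot S\le c$ for some $c>0$. If $S(t_j)\ge2\varepsilon>0$ for a sequence $t_j\to\infty$, then $S\ge\varepsilon$ on $[t_j-\varepsilon/c,t_j]$, which contradicts the integrability of $\gamma(S)$. Hence $S\to0$. As $U$ converges, so does $|z|$. □

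### 4.1 Least Possible Disagreement

Let $\mathcal Y:=h(\mathcal X\times\mathbb R^m)$ be the set of all outputs, including transient ones. Let $z^\circ$ be the point of least norm in $\mathcal C:=\overline{\operatorname{conv}}\,F^\top\mathcal Y$. The following is our main result.

**Theorem 4.2.** *Let the system (4) be in $\mathcal P_\gamma$, where $\gamma$ satisfies (7). Then the following hold.*

*1) Every closed-loop solution satisfies $z(t)\to z^\circ$ and*
$$
\lim_{t\to\infty}|z(t)|=\inf_{x\in\mathcal X,\ u\in\mathbb R^m}|F^\top h(x,u)| .\tag{14}
$$
*In particular, weighted output consensus is achieved if and only if this infimum is zero.*

*2) The set $\overline{\mathcal Y}$ is convex and equals $\overline{k(\mathbb R^m)}$.*

*3) Every closed-loop solution satisfies $u(t)/t\to-Fz^\circ$. If no closed-loop equilibrium has its input in $u(0)+\operatorname{im}F$, then $|u(t)|\to\infty$.*

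**Proof.** We use the steady-state model
$$
\dot\eta=\bar z:=F^\top\bar y,\qquad\bar y:=k(\bar u),\qquad\bar u:=u(0)-F\eta,\qquad\eta(0)=0,
$$
whose vector field is globally Lipschitz. Step 1 follows the idea of the Brézis–Haraux range theorem [15], and Step 2 follows [9, 10]. Recall that
$$
|\zeta-z^\circ|^2\le|\zeta|^2-|z^\circ|^2,\qquad\zeta\in\mathcal C.\tag{15}
$$

*Step 1: the mean velocity of the model.* Take any $(x',u')$, with output $y'$ and $z':=F^\top y'$. Apply (8) to this point and the steady state of $\bar u(t)$. Since $u'-\bar u=u'-u(0)+F\eta$, completing the square in $y'-\bar y$ gives
$$
\eta^\top\dot\eta\le\eta^\top z'+c',\qquad c':=\psi\big(S(x',u')\big)+\frac{|u'-u(0)|^2}{4\rho}.
$$
By averaging, such an inequality holds for every $z'\in\operatorname{conv}F^\top\mathcal Y$, with some constant $c'\ge0$. It implies $\frac d{dt}\sqrt{|\eta|^2+b^2}\le|z'|+c'/b$ for each $b>0$. Consequently,
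$$
\limsup_{t\to\infty}|\eta(t)|/t\le|z^\circ| .\tag{16}
$$

*Step 2: the velocity of the model.* For $\tau>0$, let $\eta_\tau(t):=\eta(t+\tau)-\eta(t)$. By (11),
$$
\frac12\frac d{dt}|\eta_\tau|^2\le-\rho|\bar y(t+\tau)-\bar y(t)|^2 .
$$
Thus $|\eta_\tau|$ is nonincreasing. Dividing by $\tau$ and letting $\tau\to0$ shows that $|\bar z|$ is nonincreasing, with some limit $\bar c$. Hence, $\bar y$ is Lipschitz in time.

The difference $\bar y(t+\tau)-\bar y(t)$ is square integrable, so it tends to zero by Barbalat's lemma. As this holds for each $\tau$, dominated convergence gives $\eta_\tau(t)-\tau\bar z(t)\to0$. Therefore,
$$
\tau\bar c=\lim_{t\to\infty}|\eta_\tau(t)|\le|\eta_\tau(0)|=|\eta(\tau)| .
$$
By (16), $\bar c\le|z^\circ|$. Since $\bar z(t)\in\mathcal C$, (15) yields $\bar z\to z^\circ$.

*Step 3: the closed loop.* Apply (8) to $(x(t),u(t))$ and the steady state of $\bar u(t)$:
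$$
\frac12\frac d{dt}|\xi-\eta|^2=-(u-\bar u)^\top(y-\bar y)\le\psi(S)-\rho|y-\bar y|^2 .
$$
Since $S\to0$, integration gives $\int_0^t|y-\bar y|^2d\tau=o(t)$. Hence $z-\bar z\to0$ along some sequence of times tending to infinity. By Lemma 4.1, $|z|$ converges, so its limit is $|z^\circ|$. Now (15) gives $z\to z^\circ$. As $z(t)\in F^\top\mathcal Y\subset\mathcal C$, (14) follows.

*Step 4: items 2) and 3).* Let $y^\sharp\in\overline{\operatorname{conv}}\,\mathcal Y$. The system with output $y-y^\sharp$ is also in $\mathcal P_\gamma$. For this system and $F$ equal to the identity, $z^\circ=0$, and Step 2 gives $k(\bar u(t))\to y^\sharp$. Thus $\overline{\operatorname{conv}}\,\mathcal Y\subset\overline{k(\mathbb R^m)}\subset\overline{\mathcal Y}$, which is item 2).

Finally, $\dot u\to-Fz^\circ$. Suppose that $u(t_j)$ is bounded for some $t_j\to\infty$. Then $Fz^\circ=0$, and $z^\circ=0$ because $z^\circ\in\operatorname{im}F^\top$. The bounded sequence $(x(t_j),u(t_j))$ has a limit point at which $S=0$ and $z=0$. This is a closed-loop equilibrium with input in $u(0)+\operatorname{im}F$. □

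### 4.2 Boundedness and the Consensus Value

We say that consensus is *strictly feasible* if $\operatorname{conv}F^\top k(\mathbb R^m)$ contains a neighborhood of zero in $\operatorname{im}F^\top$. Under (7), this holds whenever $F^\top y=0$ for some interior point $y$ of $\overline{\mathcal Y}$. Indeed, by item 2) of Theorem 4.2, the convex sets $F^\top\overline{\mathcal Y}$ and $\operatorname{conv}F^\top k(\mathbb R^m)$ have the same closure, and hence the same interior in $\operatorname{im}F^\top$.

**Theorem 4.3.** *Let the system (4) be in $\mathcal P_\gamma$ for any rate $\gamma$, and let consensus be strictly feasible. Then every closed-loop solution is bounded, and $y(t)\to y^*$ with $My^*=\alpha\mathbf 1$ for a constant $\alpha$. The limit $y^*$ depends neither on $x(0)$ nor on $\mathcal L$.*

**Proof.** By strict feasibility, there are finitely many inputs $u^j$ and $\delta>0$ such that $z^j:=F^\top k(u^j)$ satisfy $\min_j\xi^\top z^j\le-\delta|\xi|$ for all $\xi\in\operatorname{im}F^\top$. Choose $\varepsilon>0$ with $4\varepsilon|F|\le\delta$.

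Since $S\to0$, (10) holds for each $u'=u^j$ and all large $t$. Substituting $u=u(0)-F\xi$ and completing the square in $y-k(u^j)$ gives
$$
\xi^\top z\le\xi^\top z^j+2\varepsilon|F||\xi|+c,
$$
where $c$ does not depend on $t$ or $j$. As $\xi(t)\in\operatorname{im}F^\top$, we obtain $\xi^\top\dot\xi\le c-\delta|\xi|/2$. Thus $\xi$ is bounded, and so are $u$ and $x$.

Since $\dot z$ is square integrable, $\xi(t+\tau)-\xi(t)-\tau z(t)\to0$ for each $\tau>0$. Hence $\lim|z|\le2\sup|\xi|/\tau$ for each $\tau$, so $z\to0$.

Every limit point of the solution is therefore an equilibrium whose input $u^*$ satisfies $u^*\in u(0)+\operatorname{im}F$ and $F^\top k(u^*)=0$. For two such inputs, the left-hand side of (11) vanishes, so they have the same output $y^*$. The two conditions on $u^*$ involve only $u(0)$ and $\operatorname{im}F=M^\top\{\mathbf 1\}^\perp$. □

### 4.3 Necessity of the Conditions

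**Theorem 4.4.** *Let $\gamma$ be a rate. The identity (14) holds for all systems in $\mathcal P_\gamma$, all controllers (2) and all initial conditions if and only if $\gamma$ satisfies (7).*

**Proof.** Sufficiency is Theorem 4.2. If (7) fails, then $s\mapsto\int_1^sd\tau/\sqrt{\gamma(\tau)}$ maps $(0,\infty)$ onto $\mathbb R$. Its inverse $\beta$ satisfies $\beta'=\sqrt{\gamma(\beta)}$ and $\beta(-\infty)=0$. Let $m=2$ and $\mathcal X=[0,1/2]$, and define
$$
S(x,u):=\begin{cases}\beta(\log x-u_1),&x>0,\\0,&x\le0,\end{cases}\qquad
\dot x=-\sqrt{\gamma(S)},\qquad y=\begin{bmatrix}x\\1/2\end{bmatrix}.
$$
The function $S$ is continuous, and $\mathcal X$ is compact and positively invariant. For each input, the only equilibrium in $\mathcal X$ is $x=0$. A solution that reaches it stays there, so (5) holds at $x=0$. For $0<x\le1/2$,
$$
\dot S=-\gamma(S)/x+\dot u_1\dot x\le-\gamma(S)-|\dot y|^2+\dot u^\top\dot y .
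$$
Hence, the system is in $\mathcal P_\gamma$. For $F=[1\ \ {-1}]^\top$, we have $z=x-1/2$, so the infimum in (14) is zero. However, the solutions with $x(0)=0$ have $|z|\equiv1/2$. □

In this example, the limit even depends on the initial condition. For $x(0)=1/2$, (13) gives $|z|^2\le2S(x(0),u(0))$ for all time, which is small if $u_1(0)$ is large.

**Remark 4.5.** Uniformity, item 3) and output strictness cannot be dropped either. Let $F=[1\ \ {-1}]^\top$.

(i) Consider $\dot x=\operatorname{sech}^2(u_1)(\tanh u_1-x)$ and $y=[x\ \ 0]^\top$ on $\mathbb R$. The function $S=(\tanh u_1-x)^2/2$ satisfies
$$
\dot S\le-\operatorname{sech}^2(u_1)S-|\dot y|^2/2+\dot u^\top\dot y .
$$
Only the uniformity of the rate is missing, and consensus is strictly feasible. Start the closed loop at $(x,u_1)=(-4,0)$. While $x\le-1$, the input $u_1$ increases and $dx/du_1\le2\operatorname{sech}^2u_1$. Thus $x\le-2$ for all time, and consensus fails.

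(ii) The system $\dot x=0$, $y=[x\ \ 0]^\top$ on $[0,1]$, with $S=0$, violates only item 3). The static system $y=[u_2\ \ {-u_1}]^\top$, with $S=0$, violates only $\rho>0$. In both cases $z$ is constant along solutions, and (14) fails. ◁

We now return to the motivating example.

**Example 4.6.** By (3), the network (1) satisfies (5) with a linear rate. The map
$$
\Gamma(V,I_t):=\big(I_L(V)-DI_t,\ D^\top V+R_tI_t\big)
$$
is strongly monotone, and $(C\dot V,L_t\dot I_t)=(I,0)-\Gamma(V,I_t)$. A bound on $S$ therefore bounds the state. Also, $S=0$ only at equilibria. These solve the strongly monotone equation $\Gamma(V,I_t)-(\phi(u-V),0)=0$, so they are unique for each $u$. Hence (1) is in $\mathcal P_\gamma$, with $\mathcal Y=\prod_i[a_i,b_i]$.

Let $M=\operatorname{diag}(m_i)\succ0$, $\underline\alpha:=\max_im_ia_i$ and $\overline\alpha:=\min_im_ib_i$. If $\underline\alpha<\overline\alpha$, Theorem 4.3 gives weighted current sharing at a constant value from every initial state.

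If $\underline\alpha\ge\overline\alpha$, then $|F^\top I|$ has a unique minimizer on $\mathcal Y$. Indeed, two distinct minimizers would differ by a nonzero multiple of $M^{-1}\mathbf 1$. Their midpoint would be an interior minimizer, where $F^\top I=0$, and this would imply $\underline\alpha<\overline\alpha$. By Theorem 4.2, $I(t)$ converges to the minimizer.

Thus the currents always converge, and sharing is achieved exactly when $\underline\alpha\le\overline\alpha$. For instance, take four nodes with $m_i=1$, a communication path with unit weights, and current ranges $[0,20]$, $[0,80]$, $[0,80]$ and $[50,80]$ A. The closed loop has no equilibrium, and $u$ grows linearly. Nevertheless, $I(t)\to(20,30,40,50)$ A for all admissible loads, lines and initial states. ◁

## 5 Shifted Passivity from Krasovskii Passivity

In this section, the rate is linear. By Remark 2.1, such a system need not be shifted passive. We show that it becomes so in the variables
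$$
\tilde u:=u+\dot u/\lambda,\qquad\tilde y:=y+\dot y/\lambda .
$$
These define a system with state $(x,u)$, input $\tilde u$ and output $\tilde y$, which has the same steady states as (4).

**Theorem 5.1.** *Let the system (4) be in $\mathcal P_\gamma$ with $\gamma(s)=\lambda s$. For any $u^*$ and $y^*:=k(u^*)$, the function*
$$
S^*:=\frac{S}{\lambda^2}+\frac{\sigma(u-u^*,y-y^*)}{\lambda}
$$
*is nonnegative, vanishes at the equilibria with input $u^*$, and satisfies*
$$
\dot S^*\le-\lambda S^*-\rho|\tilde y-y^*|^2+(\tilde u-u^*)^\top(\tilde y-y^*).\tag{17}
$$

**Proof.** Nonnegativity is (8), and $S^*$ vanishes at these equilibria by Lemma 3.2(b). Write $\sigma^*:=\sigma(u-u^*,y-y^*)$. Since $\sigma$ is a quadratic form,
$$
\sigma(\tilde u-u^*,\tilde y-y^*)=\sigma^*+\dot\sigma^*/\lambda+\sigma(\dot u,\dot y)/\lambda^2 .
$$
Together with (5), this gives $\dot S^*\le-S/\lambda-\sigma^*+\sigma(\tilde u-u^*,\tilde y-y^*)$, which is (17). □

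The proofs of Lemma 3.2 and Theorems 3.4 and 5.1 use only that $\sigma$ is a quadratic form, concave in $b$, with $\sigma(a,b)\le c|a|^2$. They therefore apply to every quadratic supply rate that is strictly concave in the output, such as the gain supply rate $c|a|^2-|b|^2$. One takes $p$ to be the gradient of $\sigma(\Delta,\cdot)$ at $w$, and replaces $1/(4\rho)$ by $c$.

For a linear rate, the error term in (8) is integrable along the closed loop. In optimization terms, the controller follows an enlargement of a monotone operator with integrable tolerance [16]. Opial's argument [17] then settles boundedness without strict feasibility.

**Theorem 5.2.** *Let the system (4) be in $\mathcal P_\gamma$ with $\gamma(s)=\lambda s$. A closed-loop solution is bounded if and only if $F^\top k(u(0)-F\xi^*)=0$ for some $\xi^*$. In this case, $u(t)$ and $y(t)$ converge, and for all $t>0$,*
$$
|z(t)|^2\le\frac1t\left(\frac{2U(0)}\lambda+\frac{|F|^2}\rho\Big(\frac{|\xi^*|^2}2+\frac{U(0)}{\lambda^2}\Big)\right),\tag{18}
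$$
*where $U=S+|z|^2/2$.*

**Proof.** Necessity is item 3) of Theorem 4.2. Conversely, let $u^*:=u(0)-F\xi^*$, $y^*:=k(u^*)$ and $H:=|\xi-\xi^*|^2/2+U/\lambda^2$. By $F^\top y^*=0$, (13) and (8),
$$
\dot H\le-(u-u^*)^\top(y-y^*)-S/\lambda\le-\rho|y-y^*|^2 .\tag{19}
$$
Hence, the solution is bounded. By Lemma 4.1 and Theorem 4.2, $U\to0$.

Any limit point $\xi_\infty$ of $\xi$ thus satisfies the condition imposed on $\xi^*$. With $\xi_\infty$ in place of $\xi^*$, the function $H$ is nonincreasing and tends to zero along a sequence. So $\xi\to\xi_\infty$, and $y$ converges by Lemma 3.2(c).

Finally, (13), (19) and $|z|\le|F||y-y^*|$ give
$$
\int_0^\infty U\,dt\le\frac{U(0)}\lambda+\frac{|F|^2H(0)}{2\rho}.
$$
Since $U$ is nonincreasing and $|z|^2\le2U$, (18) follows. □

Theorem 5.1 also allows the two passivity notions of [1] to be used in one network, with a controller that differentiates no signal.

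**Corollary 5.3.** *Let a first system, with input $u_1$ and output $y_1$, be in $\mathcal P_\gamma$ with $\gamma(s)=\lambda s$. Let a second system be $\dot x_2=f_2(x_2,u_2)$, $y_2=h_2(x_2)$, with $f_2$ continuous and $h_2$ of class $C^1$. Write $z=F_1^\top y_1+F_2^\top y_2$. Suppose that*

*1) for some $\xi^*$, the inputs $u_i^*=-F_i\xi^*$ admit equilibria whose outputs $y_i^*$ give $z=0$;*

*2) a continuous, radially unbounded $S_2(x_2)\ge0$ satisfies $\dot S_2\le\sigma(u_2-u_2^*,y_2-y_2^*)$.*

*Then, under the controller*
$$
\dot\xi=z,\qquad\zeta=\xi+F_1^\top y_1/\lambda,\qquad\dot u_1=-\lambda(u_1+F_1\zeta),\qquad u_2=-F_2\zeta,
$$
*every solution is bounded, and $y_i\to y_i^*$ for $i=1,2$.*

**Proof.** We have $\tilde u_1=-F_1\zeta$ and $\dot\zeta=F_1^\top\tilde y_1+F_2^\top y_2$. By (17),
$$
\frac d{dt}\Big(S^*+S_2+\frac{|\zeta-\xi^*|^2}2\Big)\le-\rho|\tilde y_1-y_1^*|^2-\rho|y_2-y_2^*|^2 .
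$$
Thus $\zeta$ and $x_2$ are bounded, and so are $u_1$ and $\dot u_1$. Lemma 3.2(a) then bounds $S$, and hence the first state and $\xi$. The signal $y_1-y_1^*$ is the response of a stable first-order filter to the square integrable signal $\tilde y_1-y_1^*$, so it tends to zero. Barbalat's lemma gives $y_2\to y_2^*$. □

**Example 5.4.** For the network (1) with $\underline\alpha<\overline\alpha$, Theorems 4.3 and 5.2 show that $u(t)$ converges. Since $S\to0$ and the equilibrium for each input is unique, the whole state converges. The sharing error obeys (18), however often the limiters are active. ◁

## 6 Conclusion

We have shown that uniform Krasovskii passivity, with unique steady-state outputs, determines the global behavior of distributed integral control. Under the sharp condition (7), the disagreement converges to the least value that the output map allows, whether or not a closed-loop equilibrium exists. For linear rates, the system is also shifted passive up to a first-order filter. The analysis needs constant disturbances and a dissipation inequality that holds for all inputs on an invariant state space. Time-varying disturbances, and voltage collapse under ideal constant power loads, are not covered.
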